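# Non-elitist Gaussian EDA with a fixed population almost surely misses the unique optimum of a convex function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random embedding puts an optimum of a function with low intrinsic dimension $k$ within reach of a Gaussian Estimation of Distribution Algorithm (EDA). We ask whether the EDA then converges to it. We study the maximum likelihood EDA that draws $N$ fresh points per generation and selects a fixed fraction of them, numbering more than $k$. On every quasi-convex function without plateaus, its samples almost surely stay at a positive distance from any prescribed point. With high probability it finds at most $e^{O(N)}$ correct digits. On convex quadratics with $k\ge2$, started within a small constant Mahalanobis distance of the optimum, it finds $\exp(\Theta(N\ln k/\sqrt k))$ digits, with probability tending to one as $N\to\infty$. In the same setting, and above a minimum population size, growth of order $(\sqrt k/\ln k)\ln t$ by generation $t$ is necessary and sufficient for convergence with positive probability.

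**Keywords:** Estimation of Distribution Algorithm, Cross-entropy method, Premature convergence, Intrinsic dimension.

## 1 Introduction

The Gaussian EDA repeatedly fits a normal distribution to the better part of its own sample. It is known as EMNA in evolutionary computation [15] and as the cross-entropy method in simulation [17]. Sanyang and Kabán [19] combined it with the random embeddings of [23]. Their algorithm, REMEDA, targets the following functions.

**Definition.** A function $f:\mathbb R^D\to\mathbb R$ has **intrinsic dimension** $k$ if $f(x)=g(\Phi^Tx)$ for some $g:\mathbb R^k\to\mathbb R$ and some $\Phi\in\mathbb R^{D\times k}$ with orthonormal columns.

REMEDA draws a standard Gaussian matrix $R\in\mathbb R^{D\times d}$ and runs the EDA on $y\mapsto f(Ry)$. Its theoretical support is a bound on the location of an optimum.

**Theorem 1 ([19]).** *Let $x^*\in\mathbb R^k$ and $\sqrt d>\sqrt k+\sqrt{2\ln(1/\delta)}$. With probability at least $1-\delta$, the shortest solution of $\Phi^TRy=x^*$ has norm at most $\|x^*\|/(\sqrt d-\sqrt k-\sqrt{2\ln(1/\delta)})$.*

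This does not say whether the search finds that solution. Nor does it say how the population size must depend on $k$, which [19] determines experimentally. Infinite-population models show that the EDA stalls on long slopes [7, 8], but do not settle what a finite population does near the optimum.

In the next section we prove that no fixed population size and no constant learning rate gives convergence to a prescribed point, for any quasi-convex function without plateaus. As a consequence, convergence to a nondegenerate local minimum of a smooth function also has probability zero.

Section 4 treats convex quadratics, with a large population and a start near the optimum. There we determine, up to constant factors, both the logarithm of the number of attainable digits and the population growth that removes the limit.

All our results concern models fitted to fresh samples, as in the pseudocode of [19]. The best point may be stored and returned. The variant that reinserts it into the estimate is not covered.

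## 2 Gaussian EDA with a finite population

**Algorithm 1** Gaussian EDA with selection ratio $\tau\in(0,1)$ and learning rate $\eta\in(0,1]$

Given $m_0$ and $\Sigma_0$, repeat for $t=0,1,\dots$

1. Draw $x_{t,1},\dots,x_{t,N}$ independently from $\mathcal N(m_t,\Sigma_t)$.
2. Select the $\mu=\lfloor\tau N\rfloor$ points with the smallest objective values, breaking ties by index.
3. Compute their mean $\bar x$ and their covariance $\hat\Sigma$, with divisor $\mu$.
4. Set $m_{t+1}=(1-\eta)m_t+\eta\bar x$ and $\Sigma_{t+1}=(1-\eta)\Sigma_t+\eta\hat\Sigma$.

The pseudocode of [19] is the case $\eta=1$, after its uniformly sampled first generation.

Every step commutes with linear maps. Suppose the algorithm runs on $f(Ry)=g(Ay)$, where $A=\Phi^TR$ has rank $k$ almost surely if $d\ge k$. Then $(Am_t,A\Sigma_tA^T)$ is exactly a run on $g$. So $D$, $d$ and $R$ affect only the initial state, and **from now on we work with $g$ on $\mathbb R^k$**.

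We assume $\Sigma_0\succ0$ and $\mu>k$, so that $\Sigma_t\succ0$ almost surely. The letters $c,C$ denote positive constants that depend only on $\tau$ and may change from line to line.

Call $g$ *quasi-convex without plateaus* if every set $\{g\le q\}$ is convex and every set $\{g=q\}$ has measure zero. This includes all convex functions with a unique minimiser. For a target $x^*$ put

$$
\varepsilon_\infty=\inf_{t,i}\|x_{t,i}-x^*\|,\qquad 
\mathcal A=\ln\frac{\sqrt{\lambda_{\min}(\Sigma_0)}}{\varepsilon_\infty}.
$$

Thus $\mathcal A$ counts the digits gained with an unlimited budget.

**Theorem 2.** *Let $g$ be quasi-convex without plateaus, let $x^*$ be any point, and fix $N$ and $\eta$. Almost surely the sampled points converge to a limit and $\varepsilon_\infty>0$. In particular, the limit is not $x^*$. Moreover,*

$$
P\big(\mathcal A>e^{CN/\eta}\big)\le e^{-N}.
$$

The constant does not depend on the function, the dimension or the initial state. The idea is that convex selection cannot increase a variance in expectation. An extra contraction of order $1/t$ in generation $t$ is therefore enough to trap the mean. Since $\sum t^{-2}$ is finite, sampling noise imitates this contraction with positive probability.

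We first record some standard facts. Write the samples of one generation as $m+\Sigma^{1/2}z$. Let $\bar z$ and $S$ be the mean and covariance of the selected $z$'s.

Condition on the $(\mu+1)$-st smallest value $q$. The selected $z$'s, in random order, are then independent standard Gaussians conditioned on a convex set. Denote the Gaussian mass of this set by $p$, and the conditional mean and covariance by $a$ and $\Gamma$. The Brascamp–Lieb inequality [2] gives $\Gamma\preceq I$.

For a unit vector $e$, put $b_t=e^T(m_t-x^*)$ and $\sigma_t^2=e^T\Sigma_te$. Given the past,

$$
E\,e^T\hat\Sigma e\le(1-1/\mu)\sigma_t^2,\qquad 
E|e^T(\bar x-m_t)|\le\frac N\mu\sigma_t\le\frac2\tau\sigma_t. \tag{1}
$$

For a fixed set of $\mu$ samples, $\mu S$ is Wishart with at least $k$ degrees of freedom. A $k\times k$ Gaussian matrix has least singular value above $x/\sqrt k$ unless some row is within distance $x$ of the span of the others. A union bound over rows and selected sets gives

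$$
P\big(\lambda_{\min}(S)\le x^2/(k\mu)\big)\le2^Nkx,
\quad\text{so}\quad
E\big(\ln^+(1/\lambda_{\min}(S))\big)^2\le CN^2. \tag{2}
$$

Finally, the entropy inequality $\tilde P(\mathcal E)\ln(1/P(\mathcal E))\le \mathrm{KL}(\tilde P\|P)+\ln2$ shows that

$$
\tilde P(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad P(\mathcal E)\ge\tfrac14e^{-2\,\mathrm{KL}(\tilde P\|P)}. \tag{3}
$$

Let $r_t=\|\Sigma_t^{-1/2}(m_t-x^*)\|=\max_e|b_t|/\sigma_t$ be the Mahalanobis distance to the target. For $L\ge2$, let $\zeta_L$ be the first time that $r_t\ge L$. The next two lemmas assume that $g$ is quasi-convex without plateaus.

**Lemma 1.** *The sampled points converge almost surely. If $E\zeta_L<\infty$, then for all $x>0$,*

$$
P(\mathcal A>x)\le\frac{4N^2}{\eta L}+\frac{CN\,E\zeta_L}{x}.
$$

*Proof.* By (1), $E\sigma_{t+1}\le(1-\eta/(2N))\sigma_t$. In direction $e$, every sample drawn from time $t$ onwards lies within

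$$
\Delta_t=\sum_{s\ge t}\sum_{i\le N}|e^T(x_{s,i}-m_s)|
$$

of $m_t$. Given the state at time $t$,

$$
E\Delta_t\le\sum_{s\ge t}N\,E\sigma_s\le2N^2\sigma_t/\eta. \tag{4}
$$

Applied to the coordinate directions, this proves convergence.

At time $\zeta=\zeta_L$ choose $e$ with $b_\zeta\ge L\sigma_\zeta$. By (4), except with probability $4N^2/(\eta L)$, all subsequent samples are at distance at least $L\sigma_\zeta/2\ge\sqrt{\lambda_{\min}(\Sigma_\zeta)}$ from $x^*$. On this event $\mathcal A\le\sum_{t<\zeta}J_t$, where

$$
J_t=\frac12\ln^+\frac{\lambda_{\min}(\Sigma_t)}{\lambda_{\min}(\Sigma_{t+1})}
+\sum_{i\le N}\ln^+\frac{\sqrt{\lambda_{\min}(\Sigma_t)}}{\|x_{t,i}-x^*\|}.
$$

The first term has conditional expectation at most $CN$ by (2). Each other term has conditional expectation at most 1, by the bound on a one-dimensional Gaussian density. Hence $E\sum_{t<\zeta}J_t\le CN\,E\zeta$, and Markov's inequality applies. □

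**Lemma 2.** *Put $K=144/\tau$. Allow the population size to vary between generations, up to a maximum $N$.*

*(a) If $r_0\ge Kn$ for some $n\ge1$, then $P(\zeta_L\le9n\sqrt L/\eta)\ge\frac14e^{-4N/(\eta n)}$.*

*(b) From every initial state, $P(\zeta_L\le C\sqrt L/\eta)\ge e^{-CN/\eta}$.*

*Proof.* (a) Fix $e$ with $b_0\ge Kn\sigma_0$. Put $T=\lceil8n\sqrt L/\eta\rceil$ and $\delta_t=4/(8n+\eta t)\le\frac12$. Define a law $\tilde P$ for the first $T$ generations by sampling with mean $m_t$ and covariance

$$
\Sigma_t-\delta_t\,\Sigma_tee^T\Sigma_t/\sigma_t^2,
$$

while keeping the update rule unchanged. Each sample contributes $\frac12(-\delta_t-\ln(1-\delta_t))\le\delta_t^2/2$ to the relative entropy. Thus $\mathrm{KL}(\tilde P\|P)\le2N/(\eta n)$.

Applying (1) to the modified Gaussian gives $\tilde E\sigma_{t+1}^2\le(1-\eta\delta_t)\tilde E\sigma_t^2$. Therefore

$$
\tilde E\sigma_t\le\sigma_0\Big(1+\frac{\eta t}{8n}\Big)^{-2},
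\qquad
\tilde E\sum_{t<T}|b_{t+1}-b_t|\le\frac{18n\sigma_0}\tau\le\frac{b_0}8.
$$

By Markov's inequality, with $\tilde P$-probability at least $\frac12$ we have both $b_T\ge b_0/2$ and $\sigma_T\le4\sigma_0/L$. Then $r_T\ge L$, and (3) proves the claim.

(b) Choose $e$ with $b_0\ge0$, and rescale so that $\sigma_0=1$. Let $J=[b_0+1,\,b_0+1+1/(4K)]$ and $T=\lceil(2/\eta)\ln(4K)\rceil$. Consider the event that $e^T(x_{t,i}-x^*)\in J$ for all samples with $t<T$. As long as it holds,

$$
b_t+(1-\eta)^t\in J,\qquad (1-\eta)^t\le\sigma_t^2\le\min\{1,(1-\eta)^t+|J|^2\}.
$$

In particular $\operatorname{dist}(b_t,J)\le\sigma_t\le1$. So each new sample meets the requirement with probability at least $c$, and the event has probability at least $e^{-CN/\eta}$. On it, $b_T\ge\frac12$ and $\sigma_T\le1/(2K)$. Now apply (a) with $n=1$. □

*Proof of Theorem 2.* Lemma 2(b) and the Markov property give $E\zeta_L\le\sqrt L\,e^{CN/\eta}$. In Lemma 1, let $x\to\infty$ and then $L\to\infty$ to get $P(\varepsilon_\infty=0)=0$. For the quantitative bound take $L=8N^2e^N/\eta$. □

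Convexity is needed only near the target.

**Corollary 1.** *Let $g$ be measurable, and quasi-convex without plateaus on some closed ball centred at $x^*$. For fixed $N$ and $\eta$, the probability that $(m_t,\Sigma_t)\to(x^*,0)$ is zero. This applies to every local minimum of a $C^2$ function at which the Hessian is positive definite.*

*Proof.* Let $\tilde g=\arctan g$ on the ball and $\tilde g(x)=2+\|x-x^*\|$ outside it. Theorem 2 applies to $\tilde g$.

By (4), a run on $\tilde g$ from any state close enough to $(x^*,0)$ keeps all its samples in the ball with probability at least $\frac12$. It then coincides with the run on $g$. So from such a state, the run on $g$ converges to $(x^*,0)$ with probability at most $\frac12$.

By Lévy's zero-one law, this conditional probability tends to 1 almost surely on the event of convergence. That event is therefore null. □

## 3 Related Work

Zhang and Mühlenbein [25] proved global convergence for idealised EDAs that reproduce the distribution of the selected points exactly. For Gaussian models, González et al. [7] and Grahl et al. [8] used infinite populations to explain stalling on slopes. Shapiro [20] studied the loss of diversity caused by finite samples in discrete EDAs.

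For the cross-entropy method, Costa et al. [4] treat discrete spaces. Hu et al. [11] prove convergence for a related method with modified weights and growing samples.

More recently, Kimura and Akimoto [14] analysed discrete-time information-geometric optimisation on quadratics. They obtain convergence of the mean under an assumption on the condition numbers along the run. Zhang et al. [24] study the stalling of elitist Gaussian EDAs through a deterministic moment closure and experiments.

Evolution strategies with step-size control behave differently. They can converge linearly with a fixed population [1, 6], although they too can be trapped at local optima [18]. We know of no published almost sure non-convergence theorem for Algorithm 1 on convex functions, and no published law for its attainable accuracy.

Several of our tools are classical. Change of measure and excursion estimates come from the theory of metastability [5] and from drift analysis [9]. The use of square-summable perturbations goes back to Kakutani [13]. The moment formulas below are of the type used for elliptical truncation [21], and rest on the Poisson representation of the noncentral chi-square law [12]. Theorem 4 is analogous to Hajek's logarithmic threshold for annealing [10].

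## 4 Scalability in the intrinsic dimension

### 4.1 Test functions and results

By a *quadratic* we mean a positive definite quadratic $g$ on $\mathbb R^k$, $k\ge2$, with minimiser $x^*$. This includes the Sphere and Elliptic benchmarks. For quadratics we take $\eta=1$. Put

$$
I_k=\frac{\ln k}{\sqrt k}.
$$

**Theorem 3.** *There are $c,C,r_*>0$, depending only on $\tau$, with the following property. Fix a quadratic and an initial state. With probability tending to 1 as $N\to\infty$:*

*(a) $\ln(1/\varepsilon_\infty)\le\exp(CNI_k)$;*

*(b) if $r_0\le r_*$, then $\ln(1/\varepsilon_\infty)\ge\exp(cNI_k)$.*

So the exponential dependence on $N$ in Theorem 2 is tight. The condition $r_0\le r_*$ is where Theorem 1 enters. If the embedded search starts from $\mathcal N(0,v^2I_d)$, then $r_0$ is the norm bounded in Theorem 1, divided by $v$.

Now let generation $t$ use a deterministic population size $N_t$.

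**Theorem 4.** *(a) If $g$ is quasi-convex without plateaus and $N_t\le c\eta\ln t$ for all large $t$, then $\varepsilon_\infty>0$ almost surely.*

*(b) For a quadratic, the same holds if $N_t\ge N_*(k,\tau)$ for all $t$ and $N_t\le c\ln t/I_k$ for all large $t$.*

*(c) Fix a quadratic, an initial state with $r_0\le r_*$, and $\delta>0$. There is $N_*$ such that, if $N_t$ is nondecreasing and $N_t\ge N_*+C\ln(t+1)/I_k$, then $(m_t,\Sigma_t)\to(x^*,0)$ geometrically with probability at least $1-\delta$.*

### 4.2 One generation on a quadratic

An affine change of coordinates preserves $r_t$ and changes $\varepsilon_\infty$ by a bounded factor. So we may take $g(x)=\|x\|^2$. We drop the time index and mark the next state by a prime.

Diagonalise $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. Put $u=\Sigma^{-1/2}m$, so that $r=\|u\|$, and define

$$
\kappa=\ln(\lambda_1/\lambda_k),\qquad G_j=(\lambda_1\cdots\lambda_j)^{1/j}.
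$$

A sample has value $Q=\sum_i\lambda_i(z_i+u_i)^2$. Its mean and variance are

$$
F=\operatorname{tr}\Sigma+\|m\|^2,\qquad s^2=2\sum_i\lambda_i^2+4\sum_i\lambda_i^2u_i^2.
$$

Call the threshold $q$ *typical* if $\tau/2\le p\le(1+\tau)/2$. Define the sampling error $\xi=\|\bar z-a\|+\|S-\Gamma\|$ for typical $q$, and $\xi=\infty$ otherwise. Matrix norms are operator norms. In every state,

$$
P(\xi>x)\le C^ke^{-cNx^2}\qquad(0<x\le1). \tag{5}
$$

Indeed, Hoeffding's inequality bounds the probability of an atypical threshold. For typical $q$, the selected law has density at most $2/\tau$ times the Gaussian density, so it is uniformly sub-Gaussian. Bernstein's inequality on a net of the sphere [22] then gives (5).

**Lemma 3.** *For typical $q$ we have $a=-\Theta u$ and $\Gamma=I-\Theta-B$, where $\Theta=\operatorname{diag}(\theta_i)$. With $\gamma=\sum_i\theta_iu_i^2$, the following hold.*

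*(i) $c\lambda_i/s\le\theta_i\le1-c$ and $\theta_1-\theta_k\ge c(\lambda_1-\lambda_k)/s$. Both $\theta_i$ and $\lambda_i(1-\theta_i)$ are nondecreasing functions of $\lambda_i$.*

*(ii) $\|B\|\le C\gamma$.*

*(iii) If $6\le j\le k$, then $\theta_i\le C\lambda_i/(\sqrt jG_j)$. If $k\ge6$, then $\|B\|\le Cr^2e^{2\kappa}/k$.*

*(iv) If $\xi\le c/\sqrt k$, then $G_j'\ge e^{-C/\sqrt j}G_j$ for all $j\le k$.*

*Proof.* Let $\varphi(x)=P(Q\le q-x)/p$. Let $X_i,X_i'$ be independent exponential variables with mean $2\lambda_i$.

The variable $(z_i+u_i)^2$ is chi-square with $1+2M$ degrees of freedom, where $M$ is Poisson with mean $u_i^2/2$. Hence

$$
\partial_{u_i}P(Q\le q)=u_i\big[P(Q+X_i\le q)-P(Q\le q)\big].
$$

At fixed $q$ we also have $\nabla_u\ln p=a$ and $\nabla_u^2\ln p=\Gamma-I$. Differentiating twice gives the claimed form, with

$$
\theta_i=1-E\varphi(X_i),\qquad B_{il}=u_iu_l\beta_{il},\qquad
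\beta_{il}=E\varphi(X_i)E\varphi(X_l)-E\varphi(X_i+X_l').
$$

Marginals of log-concave functions are log-concave [16], so $\varphi$ is log-concave. Chebyshev's inequality gives $\varphi(-Cs)\ge1+c$. Since $\varphi(0)=1$, it follows that

$$
\varphi(y)\le\varphi(x)e^{-c(y-x)/s}\qquad(0\le x\le y). \tag{6}
$$

The Carbery–Wright inequality [3] gives $P(|Q-q|\le xs)\le C\sqrt x$. So $\varphi(c_1s)\ge\frac12$ for a constant $c_1>0$. Note also that $\lambda_i\le s$.

(i) The lower bound on $\theta_i$ follows from (6), and the upper bound from $E\varphi(X_i)\ge\frac12P(X_i\le c_1s)$. For $X$ exponential with mean 2,

$$
\theta_1-\theta_k=E[\varphi(\lambda_kX)-\varphi(\lambda_1X)].
$$

Restrict to $X\in[c_1/2,c_1]$ and use (6) to get the stated bound. Monotonicity of $\theta_i$ holds because $\varphi$ is nonincreasing. The other monotonicity follows from

$$
\lambda_i(1-\theta_i)=\tfrac12\int_0^\infty\varphi(x)e^{-x/(2\lambda_i)}dx.
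$$

(ii) Let $\psi$ be either $\varphi$ or the function $x\mapsto E\varphi(x+X_l')$. It is log-concave and nonincreasing, with $\psi(0)\le1$ and $\psi(c_1s/2)\ge c$. Hence $\psi(0)-\psi(x)\le Cx/s$ for all $x\ge0$. Taking $x=X_i$ for both choices gives $|\beta_{il}|\le C\lambda_i/s\le C\theta_i$. By symmetry $|\beta_{il}|\le C\sqrt{\theta_i\theta_l}$, so the Frobenius norm of $B$ is at most $C\gamma$.

(iii) The characteristic function of $Q$ has modulus at most

$$
\prod_{i\le j}(1+4\lambda_i^2t^2)^{-1/4}\le(1+4G_j^2t^2)^{-j/4}.
$$

Fourier inversion bounds the first derivative of $\varphi$ by $C/(\sqrt jG_j)$ and the second by $C/(jG_j^2)$. The first bound controls $\theta_i$. Next,

$$
\beta_{il}=\theta_i\theta_l-E\big[\varphi(X_i+X_l')-\varphi(X_i)-\varphi(X_l')+\varphi(0)\big].
$$

Taking $j=k$ gives $|\beta_{il}|\le C\lambda_i\lambda_l/(kG_k^2)\le Ce^{2\kappa}/k$.

(iv) Let $\Gamma_j$ and $S_j$ be the leading $j\times j$ blocks. The selected law of the first $j$ coordinates has density at most $1/p$ times the Gaussian density. By Cauchy–Schwarz its second moment is at least $j-\sqrt{2j/p}$. Its entropy is therefore at least

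$$
\tfrac j2\ln(2\pi e)+\ln p-\tfrac12\sqrt{2j/p}.
$$

Gaussians maximise entropy for a given covariance, so $\ln\det\Gamma_j\ge-C\sqrt j$. The same argument in any single direction gives $\Gamma\succeq cI$. Thus $\ln\det S_j\ge-C\sqrt j$. Eigenvalue interlacing gives $(G_j')^j\ge G_j^j\det S_j$. □

We also need the progress in $F$. Since $g$ is quadratic, $F'$ is exactly the average value of the selected points. Moreover,

$$
EQ-E[Q\mid Q\le q]\ge(1-p)\int_0^\infty\varphi(x)\,dx.
$$

The right side is nonnegative, and is at least $cs$ for typical $q$. Put $\nu=\operatorname{tr}\Sigma/(\sum_i\lambda_i^2)^{1/2}\le\sqrt k$. Cauchy–Schwarz gives $F\le(\nu+r)s$. Hence, for $N\ge C$,

$$
EF'\le\Big(1-\frac c{\nu+r}\Big)F. \tag{7}
$$

### 4.3 How long the model tracks the optimum

**Lemma 4.** *Fix a quadratic, an initial state with $r_0\le r_*$, and $\delta>0$. If $N_t$ is nondecreasing and $N_0$ is large enough, then for all $T\le\infty$,*

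$$
P\big(r_t>\sqrt k\text{ for some }t\le T\big)\le\delta+\sum_{t<T}e^{-cN_tI_k}.
$$

*Proof.* Suppose that $\xi$ and $\|B\|$ are at most a small constant $c_0$, and put $\omega=C(\xi+\|B\|)$. Since $I-\Theta\succeq cI$, we have $e^{-\omega}(I-\Theta)\preceq S\preceq e^\omega(I-\Theta)$. By the monotonicity in Lemma 3(i),

$$
\kappa'\le\kappa-(\theta_1-\theta_k)+2\omega,\qquad 
r'\le e^{\omega/2}\big(\sqrt{r^2-\gamma}+C\xi\big). \tag{8}
$$

If $r\le\sqrt k$, then $s\le C\sqrt k\lambda_1$, and so

$$
\theta_1-\theta_k\ge\frac{c(1-e^{-\kappa})}{\sqrt k},\qquad\theta_k\ge\frac{ce^{-\kappa}}{\sqrt k}. \tag{9}
$$

*Approach to equilibrium.* Choose the constant $r_*\le\frac12$ small enough. For $r\le2r_*$ and $\xi\le c_0$, Lemma 3(ii) and (8) give

$$
r'^2\le r^2-\gamma/2+C\xi.
$$

Let $V=\kappa+C_1r^2$, with $C_1\ge1$ a large constant. Using (8), (9) and $\gamma\ge\theta_kr^2$, we obtain

$$
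V'\le V-\frac c{\sqrt k}\min(V,1)+C\xi. \tag{10}
$$

So there are $T_0$ and $\xi_0>0$, depending only on $\tau$, $k$ and the initial value of $\kappa$, with the following property. If the first $T_0$ errors are at most $\xi_0$, then $r_t\le2r_*$ up to time $T_0$, and $V_{T_0}\le r_*^2$. By (5), this has probability at least $1-\delta$ for large $N_0$.

By (10), the inequality $V\le r_*^2$ then persists as long as $\xi\le c/\sqrt k$. Together with (5), this proves the lemma for $k$ below any fixed constant $k_0$.

*Excursions for $k\ge k_0$.* Put $W=\kappa+\ln^+r$ and $w=\frac1{10}\ln k$, with $k_0$ so large that $w\ge6$. We have $W_{T_0}\le1$.

While $W\le w$, we have $r\le\sqrt k$, and $\|B\|\le Ck^{-4/5}$ by Lemma 3(iii). If also $W\ge2$, then either $\kappa\ge1$, or $\kappa<1$ and $r\ge e$. In the first case (8) and (9) decrease $\kappa$ by $c/\sqrt k$, up to the error terms. In the second case they do the same for $\ln r$. For large $k_0$, therefore, $W\le w$ and $\xi\le c_0$ imply

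$$
W'\le\max(W,3)+U,\qquad U=C\min(\xi,c_0)-c/\sqrt k.
$$

By the arithmetic–geometric mean inequality,

$$
U\le C\sqrt k\min(\xi,c_0)^2-c/(2\sqrt k).
$$

Put $h_t=c'N_t/\sqrt k$, with $c'$ a small constant. By (5), for all $l\ge t$ and large $N_0$,

$$
E\big[e^{h_tU_l}\mid\text{past}\big]\le(1+C^k)e^{-cN_t/k}\le\tfrac12.
$$

Suppose $W$ exceeds $w$ before any error exceeds $c_0$. Let $t$ be the last earlier time with $W_t\le3$. Then some sum $U_t+\dots+U_l$ exceeds $w-3$. For given $t$, this has probability at most

$$
\sum_{n\ge1}2^{-n}e^{-h_t(w-3)}\le e^{-cN_tI_k}.
$$

Sum over $t$, and add the probabilities $P(\xi_t>c_0)$ from (5). □

### 4.4 How the model loses the optimum

Put $Y=\ln(F/(kG_k))$. It is nonnegative by the arithmetic–geometric mean inequality.

For $N\ge N_*(k,\tau)$ we have $E\ln(G_k'/G_k)\ge-C/\sqrt k$. This follows from Lemma 3(iv) when $\xi\le c/\sqrt k$, and from (2), (5) and Cauchy–Schwarz on the remaining event. Combining it with (7) and Jensen's inequality gives constants $c_2\le1\le C_2$ such that

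$$
E[Y'-Y]\le-\frac{c_2}{\nu+r}+\frac{C_2}{\sqrt k}. \tag{11}
$$

**Lemma 5.** *Let $g$ be a quadratic and put $T_1=Ck\sqrt L$. If $N_*(k,\tau)\le N_t\le N$ for all $t<T+T_1$, then*

$$
E\min(\zeta_L,T)\le T_1e^{CNI_k}+\sqrt k\,Y_0.
$$

*Proof.* For bounded $k$ this follows from Lemma 2(b). So assume that $k$ exceeds a large constant.

Put $\alpha=c_2/(4C_2)$, and call a state *exposed* if $\nu+r\ge2\alpha\sqrt k$. The drift (11) is at most $C_2/\sqrt k$ in exposed states and at most $-C_2/\sqrt k$ in the others. Count the generations before $\min(\zeta_L,T)$. Since $Y\ge0$, the expected number of unexposed ones exceeds the expected number of exposed ones by at most $\sqrt kY_0$.

We claim that from any exposed state, $r$ reaches $L$ within $T_1$ generations with probability at least $p_*=e^{-CNI_k}$. This proves the lemma, because then

$$
p_*\sum_{t<T}P(t<\zeta_L,\text{ exposed at }t)\le\sum_tP(t<\zeta_L\le t+T_1)\le T_1.
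$$

If $r\ge\alpha\sqrt k$, the claim follows from Lemma 2(a) with $n=\alpha\sqrt k/K$. Otherwise $\nu\ge\alpha\sqrt k$. It then suffices to reach $r\ge\sqrt k$ within $C\sqrt k\ln k$ generations, with probability at least $e^{-CNI_k}$.

Let $j=\lfloor\alpha^2k/4\rfloor$ and $G=G_j$. Initially the $j$ largest eigenvalues carry at most half the trace, by Cauchy–Schwarz. Hence $G\ge\lambda_1/(2k)$.

*The modified law.* Put $\delta=C_3/\sqrt k\le1$, with $C_3$ a large constant, and $T_2=\lceil4\ln k/\delta\rceil$. For $2T_2$ generations, modify the sampling distribution in two steps.

1. Move $u_k$ away from zero by $\delta$.
2. In whitened coordinates, multiply the variance along the resulting vector $u$ by $e^{-2\delta}$.

Each sample contributes at most $2\delta^2$ to the relative entropy, so the total is at most $CNI_k$.

Let $\ell=\|m\|/r$, with $\ell=\sqrt{\lambda_k}$ if $m=0$. Then $\ell^2$ is the average of the $\lambda_i$ with weights $u_i^2$, so the first step cannot increase it. Marking the modified distribution by a tilde, we have

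$$
\tilde r\ge e^\delta\max(r,\delta),\qquad\tilde\ell\le e^{-\delta}\ell,\qquad
\tilde G\ge e^{-2\delta/j}G,\qquad\tilde\Sigma\preceq\Sigma.
$$

The bound on $\tilde G$ follows from interlacing, as in Lemma 3(iv).

*The effect of selection.* Apply Lemma 3 to the modified distribution, and put $\rho=\|(I-\Theta)\tilde u\|/\tilde r$. Part (i) gives $\rho\ge c$. Part (iii) and Jensen's inequality give

$$
\rho\ge1-\frac{C\tilde\ell^{\,2}}{\sqrt k\,\tilde G}. \tag{12}
$$

Since $(1-\theta_i)^2$ is nonincreasing in the eigenvalue, Chebyshev's sum inequality gives $\|(I-\Theta)\tilde m\|\le\rho\|\tilde m\|$. Also $S\preceq(1+\xi)I$. So for small $\xi$,

$$
\|m'\|\le\rho\|\tilde m\|+\xi\sqrt{\lambda_1},\qquad r'\ge\rho\tilde r(1-C\xi/\delta),
$$

$$
G'\ge e^{-C/\sqrt k}G,\qquad\lambda_1'\le(1+\xi)\lambda_1.
$$

For large $k$, the constants here do not depend on $C_3$.

Suppose all $2T_2$ errors are below a sufficiently small $\xi_0(k,\tau)$. By (5), this has probability at least $\frac12$ under the modified law once $N_*$ is large. Then $\lambda_1/G\le k^C$ throughout. For $C_3$ large, the ratio $Z=\ell/\sqrt G$ therefore obeys

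$$
Z'\le e^{-\delta/2}Z+\delta/10.
$$

Initially $Z\le\sqrt{2k}$, so $Z\le1$ from generation $T_2$ onwards. From then on (12) gives $\rho\ge1-C/\sqrt k$, and so $r'\ge e^{\delta/2}\max(r,\delta)$. After $T_2$ more generations, $r\ge\delta k^2\ge\sqrt k$. Inequality (3) transfers this event to the true law and proves the claim. □

### 4.5 Proofs of the scaling laws

*Proof of Theorem 3.* (a) Take $L=N^3$ and let $T\to\infty$ in Lemma 5. Then apply Lemma 1 with $x=e^{C'NI_k}$ for a large constant $C'$. Both terms tend to zero.

(b) Let $\mathcal E_T$ be the event that $r_t\le\sqrt k$ for all $t\le T$. By (7),

$$
E[F_T\mathbf 1_{\mathcal E_T}]\le(1-c/\sqrt k)^TF_0. \tag{13}
$$

Take $T=\lfloor e^{c'NI_k}\rfloor$ with $c'$ small. By Lemma 4, $P(\mathcal E_T)\to1$. Since $F_T$ is the conditional mean of $\|x_{T,1}\|^2$, Markov's inequality gives $\ln(1/\varepsilon_\infty)\ge cT/\sqrt k$ with probability tending to 1. □

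*Proof of Theorem 4.* For (a) and (b), take $n$ large and $L=\ln^3n$. Let $\zeta$ be the first $t\ge n$ with $r_t\ge L$. We first show that $P(\zeta\le n^2)\to1$ if $c$ is small enough.

In case (a), Lemma 2(b) gives each block of $O(\sqrt L)$ generations in $[n,n^2]$ a conditional probability at least $n^{-1/2}$ of reaching $L$. The claim follows.

In case (b), (11) gives $EY_n=O(n)$. Lemma 5, started at time $n$, gives $E\min(\zeta-n,\lfloor n^2/2\rfloor)=O(n)$. The claim follows by Markov's inequality.

Since $N_t=O(\ln t)$, the argument for (4) gives

$$
E\Delta_t\le\sigma_t\sum_{l\ge t}N_l\prod_{i=t}^{l-1}\Big(1-\frac\eta{2N_i}\Big)=O(\ln^2t)\,\sigma_t.
$$

So, given $\zeta\le n^2$, all subsequent samples stay at a positive distance from $x^*$, except with probability $O(1/\ln n)$. The finitely many earlier samples miss $x^*$ almost surely. Letting $n\to\infty$ proves (a) and (b).

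For (c), choose $C$ and $N_*$ so that $\sum_te^{-cN_tI_k}\le\delta/2$. Lemma 4, applied with $\delta/2$, gives $P(\mathcal E_\infty)\ge1-\delta$. On this event, (13) and the Borel–Cantelli lemma show that $F_t\to0$ geometrically, almost surely. □

## 5 Conclusions and Future Work

With a fixed population and no reinsertion of old points, the Gaussian EDA converges prematurely with probability one on every convex function with a unique minimiser. Random embedding changes only the initial state, so it cannot prevent this. On quadratics started near the optimum, large populations postpone the failure for so long that it would not be seen in floating point arithmetic. The governing quantity is $N\ln k/\sqrt k$, and logarithmic population growth removes the failure with high probability.

We have not estimated the minimum population size at which Theorem 3 takes effect, nor the leading constant in its exponent. Reinsertion of the best point also remains open, because an old point can increase the variance and so invalidate (1).
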